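\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bA}{\mathbf A}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\vol}{\operatorname{vol}}

\title{A packing proof for Universal Inference on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Testing a random graph model from one observed network is difficult because there is no second sample to validate on. Yanchenko, Williams and Martin divide the edges at random between two dependent networks, and their main theorem states that the resulting split likelihood ratio is an e-value. We give a proof in two short steps. Each possible training network contributes to the expectation at most the volume of a box in the unit cube, and maximum likelihood makes these boxes disjoint. The proof needs no conditional distributions, no nesting of the models and no assumption on the fitted number of edges. It also repairs a gap, since the original argument rests on an inequality that can fail on three nodes. We state explicitly one condition that the original argument uses tacitly, namely that the null model is closed under thinning, and show that it cannot be dropped.
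\end{abstract}

\section{Introduction}\label{sec:intro}

Many questions about a network amount to a choice between two random graph models. Is there community structure at all? Are two communities enough, or is a third needed? Do the nodes require their own degree parameters? In each case we would like a test whose error rate is controlled for the network at hand, whatever its size.

Most available guarantees are asymptotic. This is true of methods for choosing the number of communities \citep{bickel2016,wang2017} and of general cross-validation schemes, which hold out node pairs \citep{li2020} or flip them at random \citep{wang2026}. Universal Inference \citep{wasserman2020} gives finite-sample guarantees, and \citet{tse2026} uses it to build confidence sets of models. The standard argument for it, however, requires independent training and evaluation samples.

The closest work to ours is that of \citet{ywm2026}, hereafter YWM. They send each observed edge to exactly one of two networks, fit the alternative model to the first, and evaluate a Poisson likelihood ratio on the second. Their main result, Theorem 1, says that this ratio has null expectation at most one even though the two networks are dependent. Their proof, the only one we know of, conditions on the training network and bounds the conditional expectation by the exponential of a weighted sum. It then argues for the sign of this sum by passing to the complement network and combining Jensen's inequality with an assumption on the fitted number of edges.

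In this work we prove the theorem without conditioning. We write the expectation as a sum over training networks and bound each term by the volume of a box in the unit cube. If two boxes met, then exchanging the two fitted models would increase the product of their likelihoods. This is impossible, so the volumes add up to at most one. The argument is shorter than the original and covers more models and estimators. Some change of strategy is in fact necessary, as we show that the conditional expectation studied by YWM can exceed one.

The statistic and the theorem are due to YWM, and our proof shares with theirs the factorization over node pairs and the use of $1+x\leq e^x$. Replacing the null fit by the truth is the first step in \citet{wasserman2020}. Bounding a sum by the measure of disjoint sets is familiar from the interval proof of Kraft's inequality \citep{cover2006}, and the exchange step is the usual proof that a subdifferential is monotone \citep{rockafellar1970}. Similar boxes appear in simultaneous binary choice models \citep{tamer2003}, and the way ours are separated resembles the condition of \citet{szabo2001} for unique sink orientations. Our contribution is the construction of the boxes for this problem. No result from these works is needed in the proof.

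Section \ref{sec:back} fixes notation and Section \ref{sec:method} recalls the test. The results are stated in Section \ref{sec:theory}, and Section \ref{sec:conc} closes with their limitations. The complete proof of the main theorem is Section \ref{supp:main} of the Supplemental Materials.

\section{Background}\label{sec:back}

\subsection{Notation}
Fix $n\geq2$ nodes and number the $N=\binom n2$ node pairs by $i=1,\dots,N$. A network is then a vector $\bA\in\{0,1\}^N$. For $\bP^*\in[0,1]^N$, we write $\bA\sim\bP^*$ when the $A_i$ are independent $\mathsf{Bernoulli}(P_i^*)$ variables. The Poisson likelihood of $\bP\in[0,\infty)^N$ is
$$
    \cL(\bP\mid\bA)=\prod_{i=1}^N e^{-P_i}P_i^{A_i},
$$
where a factor with exponent zero is always read as one. We write $\mathds 1(\cdot)$ for an indicator and $\vol$ for Lebesgue measure.

\subsection{Random graph models}\label{sec:models}
A parameter space $\Theta$ matters only through the set $\cM=\{\bP(\theta):\theta\in\Theta\}$, so we call any set $\cM\subseteq[0,\infty)^N$ a model. Poisson fits may have entries above one, but the data-generating vector always lies in $[0,1]^N$. Like YWM, we take the likelihood maximizers to exist. They do whenever $\cM$ is nonempty and closed.

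The models considered by YWM are the Erd\H{o}s--R\'enyi (ER) and Chung--Lu models, and the stochastic, degree-corrected and popularity-adjusted block models. Each contains the constant vectors with entries in $(0,1)$. Each is also closed under {\it thinning}, meaning multiplication of all edge probabilities by a constant in $(0,1)$. Random dot product graphs have both properties as well.

\subsection{Universal Inference}
An e-value is a nonnegative statistic with expectation at most one under every null distribution. The construction of \citet{wasserman2020} fits the alternative on a training sample, computes the likelihood of this fit on an evaluation sample, and divides by the largest null likelihood of the evaluation sample. Putting the true distribution in the denominator can only increase the ratio. When the samples are independent, the new ratio has conditional mean at most one given the training sample, and validity follows.

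\section{Methodology}\label{sec:method}

\subsection{Procedure}\label{sec:steps}
Let $\bA\sim\bP^*$ and fix $\gamma\in(0,1)$. YWM test
$$
    H_0:\bP^*\in\cM_0\text{ vs. }H_1:\bP^*\in\cM_1
$$
as follows.

\paragraph{Step 1: Split the edges.}
Independently, each edge of $\bA$ goes to $\bZ$ with probability $\gamma$ and otherwise to $\bY$. The pairs $(Y_i,Z_i)$ are therefore independent across $i$, with
\begin{equation}\label{eq:joint}
    (Y_i,Z_i)=
    \begin{cases}
        (1,0)&\text{with probability }(1-\gamma)P_i^*,\\
        (0,1)&\text{with probability }\gamma P_i^*,\\
        (0,0)&\text{with probability }1-P_i^*.
    \end{cases}
\end{equation}

\paragraph{Step 2: Fit the alternative to $\bY$.}
For each network $\by$, let $\hat\bP(\by)$ maximize $\cL(\cdot\mid\by)$ over $\cM_1$, with ties broken by any fixed rule. Set $L_1=\cL(\frac{\gamma}{1-\gamma}\hat\bP(\bY)\mid\bZ)$.

\paragraph{Step 3: Fit the null to $\bZ$.}
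Set $L_0=\max_{\bP\in\cM_0}\cL(\bP\mid\bZ)$.

\paragraph{Step 4: Form the ratio.}
The statistic is $E=L_1/L_0$, and the level-$\alpha$ test rejects when $E>1/\alpha$.

\subsection{Example: a single node pair}
The idea of the proof is already visible when $N=1$ and $\cM_1=[0,1]$, so that $\hat P(y)=y$. Write $p=P_1^*$, and let
$$
    E^*=L_1/\cL(\gamma\bP^*\mid\bZ)
$$
be the ratio with the true mean of $\bZ$ in the denominator. Put $a(y)=(1-\gamma)p\exp(\gamma p-\frac{\gamma}{1-\gamma}y)$. The event $Y=1$ contributes $a(1)$ to $\mathbb EE^*$, and the event $Y=0$ contributes $(1-p)e^{\gamma p}\leq1-a(0)$. These bounds are the lengths of $[0,a(1))$ and $[a(0),1)$. Observing the edge raises the fit, so $a(1)\leq a(0)$ and the intervals are disjoint. For general $N$, the intervals become boxes.

\section{Theoretical results}\label{sec:theory}
We now state the results, whose proofs are in Sections \ref{supp:main}--\ref{supp:thin} of the Supplemental Materials. YWM state their theorem under the following assumption on the models.

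\medskip\noindent
{\bf A1.} {\it For every network $\by$, any maximizer $\bP$ of $\cL(\cdot\mid\by)$ over the model has $\sum_iP_i=\sum_iy_i$.}

\medskip\noindent
We work with two conditions instead.

\medskip\noindent
{\bf B1.} {\it Some member of $\cM_1$ has no zero entry.}

\medskip\noindent
{\bf B2.} {\it If $\bP\in\cM_0$, then $\gamma\bP\in\cM_0$.}

\medskip\noindent
Condition B1 is weaker than A1. Indeed, A1 for the empty network gives $\mathbf 0\in\cM_1$. If B1 failed, every member of $\cM_1$ would give the complete network likelihood zero. Then $\mathbf 0$ would be a maximizer for that network, contrary to A1.

Condition B2 says that $\bZ$ follows the null model whenever $\bA$ does, which is the premise of Step 3. YWM do not list it, but they use it in the first inequality of their proof, $L_0\geq\cL(\gamma\bP^*\mid\bZ)$. We use it only for that same inequality, and Proposition \ref{prop:thin} shows that A1 cannot replace it. Both B1 and B2 hold for every model named in Section \ref{sec:models}.

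\begin{theorem}\label{thm:main}
Assume B2 and either A1 or, more generally, B1. For every $n$ and $\gamma\in(0,1)$, if $\bA\sim\bP^*$ with $\bP^*\in\cM_0$, then the statistic of Section \ref{sec:steps} satisfies
$$
    \mathbb E_{\bP^*}E\leq1.
$$
\end{theorem}

\noindent
The network may be sparse or dense, and the two models need not be nested. The proof never compares the fit $\hat\bP(\by)$ with the truth in likelihood. It compares it only with the fits to other networks, which belong to $\cM_1$ by definition.

\begin{corollary}\label{cor:error}
In the setting of Theorem \ref{thm:main}, $\mathbb P_{\bP^*}(E>1/\alpha)\leq\alpha$ for all $\alpha\in(0,1)$. The same holds for the average of $E$ over any fixed number of splits.
\end{corollary}

\noindent
This is Markov's inequality, together with linearity of expectation. The proof of Theorem \ref{thm:main} also allows the fit to be penalized or transformed.

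\begin{corollary}\label{cor:pad}
Fix a weight $w:\cM_1\to(0,\infty)$ and a nondecreasing $g:[0,\infty)\to[0,\infty)$. Theorem \ref{thm:main} remains true if $\hat\bP(\by)$ maximizes $w(\bP)\cL(\bP\mid\by)$ over $\cM_1$ and $L_1=\cL(g(\hat\bP(\bY))\mid\bZ)$, with $g$ applied entrywise.
\end{corollary}

\noindent
YWM ask what happens when an estimate is padded away from the boundary to prevent $E=0$. The choice $g(t)=\frac{\gamma}{1-\gamma}\max(t,\epsilon)$ with $\epsilon>0$ shows that, for their network statistic, validity is preserved.

Next, we explain why we do not condition on $\bY$. With $q_i=(1-\gamma)P_i^*$, YWM show that
$$
    \mathbb E(E^*\mid\bY=\by)\leq\exp\left\{-\tfrac{\gamma}{1-\gamma}S(\by)\right\},
    \qquad
    S(\by)=\sum_i\frac{(y_i-q_i)\{\hat P_i(\by)-q_i\}}{1-q_i},
$$
and then claim that $S(\by)\geq0$ for every $\by$. Their argument treats $\cL(\hat\bP\mid\by)\geq\cL(\mathbf q\mid\by)$ as equivalent to $\cL(\mathbf 1-\hat\bP\mid\mathbf 1-\by)\geq\cL(\mathbf 1-\mathbf q\mid\mathbf 1-\by)$. The Bernoulli likelihood has this symmetry, but the Poisson likelihood does not, and the claim itself can fail.

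\begin{proposition}\label{prop:cond}
For $n=3$ and $\gamma=1/3$, there are models $\cM_0\subset\cM_1$ satisfying A1, B1 and B2, a vector $\bP^*\in\cM_0$, and a network $\by$ with $\mathbb P(\bY=\by)>0$, such that $S(\by)<0$ and $\mathbb E(E^*\mid\bY=\by)>1$.
\end{proposition}

\noindent
Thus an excess at one training network must be offset at others, and the packing accounts for this. Finally, we show that the theorem would be false if B2 were simply omitted.

\begin{proposition}\label{prop:thin}
For some $n$ and $\gamma$, there are models $\cM_0$ and $\cM_1$, both satisfying A1, and a vector $\bP^*\in\cM_0$ such that $\mathbb E_{\bP^*}E>1$.
\end{proposition}

\noindent
Neither proposition is used in the proof of Theorem \ref{thm:main}.

\section{Conclusion}\label{sec:conc}
We showed that the edge sampling statistic of YWM is an e-value by packing one box per training network into the unit cube. Our results concern validity only, and we have not revisited the asymptotic power theorems of YWM. Like their Theorem 1, ours is about exact maximizers. In practice, community labels are often estimated by spectral clustering, and the boxes may then overlap. It would be useful to know which fast estimators keep them disjoint, or at least keep their total volume bounded.

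\clearpage
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\setcounter{section}{0}

\begin{center}
{\Large Supplemental Materials}

\bigskip
Table of Contents
\end{center}

\begin{enumerate}
    \item[S1] Proof of Theorem \ref{thm:main} (packing argument)
    \item[S2] Proof of Corollary \ref{cor:pad} (penalized and padded fits)
    \item[S3] Proof of Proposition \ref{prop:cond} (failure of the conditional bound)
    \item[S4] Proof of Proposition \ref{prop:thin} (role of thinning)
\end{enumerate}

\section{Proof of Theorem \ref{thm:main}}\label{supp:main}
{\it Under B1 and B2, if $\bA\sim\bP^*$ with $\bP^*\in\cM_0$, then $\mathbb EE\leq1$.}

\medskip\noindent
{\it Proof.} For each fixed $\by\in\{0,1\}^N$, let
$$
    r_i(\by)=\tfrac{\gamma}{1-\gamma}\hat P_i(\by),
    \qquad
    a_i(\by)=(1-\gamma)P_i^*\,e^{\gamma P_i^*-r_i(\by)},
$$
and define the box
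$$
    R(\by)=\big\{\bu\in[0,1)^N:\ u_i<a_i(\by)\text{ when }y_i=1,\ \ u_i\geq a_i(\by)\text{ when }y_i=0\big\}.
$$

\paragraph{Step 1: Each network contributes at most the volume of its box.}
Fix $\by$ and drop it from $r_i$ and $a_i$. By B2, $L_0\geq\cL(\gamma\bP^*\mid\bZ)$, which is positive almost surely. Hence
$$
    E\,\mathds 1(\bY=\by)\leq\prod_{i=1}^N\mathds 1(Y_i=y_i)\,e^{\gamma P_i^*-r_i}\left(\frac{r_i}{\gamma P_i^*}\right)^{Z_i}.
$$
The $r_i$ are constants, so the factors are independent. By \eqref{eq:joint}, the $i$th factor has mean $a_i$ if $y_i=1$. If $y_i=0$, its mean is at most $b_i=(1-P_i^*+r_i)e^{\gamma P_i^*-r_i}$, with equality when $P_i^*>0$. Both $a_i$ and $b_i$ are nonnegative, and $1+x\leq e^x$ gives
$$
    a_i+b_i=(1+r_i-\gamma P_i^*)\,e^{-(r_i-\gamma P_i^*)}\leq1.
$$
Thus $a_i\in[0,1]$ and $b_i\leq1-a_i$, so
$$
    \mathbb E\{E\,\mathds 1(\bY=\by)\}\leq\prod_{i:\,y_i=1}a_i\prod_{i:\,y_i=0}(1-a_i)=\vol R(\by).
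$$

\paragraph{Step 2: The boxes are disjoint.}
Suppose that $\bu\in R(\by)\cap R(\by')$ with $\by\neq\by'$, and write $\bP=\hat\bP(\by)$ and $\bP'=\hat\bP(\by')$. If $y_i>y_i'$, then $a_i(\by')\leq u_i<a_i(\by)$. Since $a_i$ is a nonincreasing function of the $i$th fitted value, this forces $P_i'>P_i$. Likewise, $y_i'>y_i$ forces $P_i>P_i'$. By B1, the maximized likelihoods $\cL(\bP\mid\by)$ and $\cL(\bP'\mid\by')$ are positive. Cancelling the exponentials and the edges common to $\by$ and $\by'$, we get
\begin{equation}\label{eq:swap}
    \frac{\cL(\bP'\mid\by)}{\cL(\bP\mid\by)}\cdot\frac{\cL(\bP\mid\by')}{\cL(\bP'\mid\by')}
    =\prod_{i:\,y_i>y_i'}\frac{P_i'}{P_i}\prod_{i:\,y_i'>y_i}\frac{P_i}{P_i'}>1.
\end{equation}
But each ratio on the left is at most one, because $\bP$ and $\bP'$ are maximizers over $\cM_1$. This is a contradiction.

\medskip\noindent
Summing over $\by$ gives $\mathbb EE\leq\sum_{\by}\vol R(\by)\leq\vol\,[0,1)^N=1$. $\square$

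\section{Proof of Corollary \ref{cor:pad}}\label{supp:pad}
{\it Theorem \ref{thm:main} holds with a weight $w$ and a nondecreasing transformation $g$.}

\medskip\noindent
{\it Proof.} Take $r_i(\by)=g(\hat P_i(\by))$ in Section \ref{supp:main}. Step 1 uses only that $r_i\geq0$. In Step 2, $a_i$ is still nonincreasing in the fitted value, and B1 still makes the two denominators positive. The two ratios on the left of \eqref{eq:swap} are now at most $w(\bP)/w(\bP')$ and $w(\bP')/w(\bP)$, so their product is again at most one. $\square$

\section{Proof of Proposition \ref{prop:cond}}\label{supp:cond}
{\it The conditional mean of $E^*$ can exceed one for nested models satisfying A1, B1 and B2.}

\medskip\noindent
{\it Proof.} Order the node pairs as $\{1,2\},\{1,3\},\{2,3\}$ and let
$$
    \cM_0=\{(4t,t,t):t\geq0\},\qquad\cM_1=\{(s,t,t):s\geq4t\geq0\}.
$$
These are block models with known communities $\{1,2\}$ and $\{3\}$, and B1 and B2 are clear. Both are closed cones containing a positive vector. So a maximizer $\bP$ for a network $\by$ exists and has positive likelihood, and $c\mapsto e^{-c\sum_iP_i}c^{\sum_iy_i}$ is largest at $c=1$. Differentiating gives A1.

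Take $\gamma=\frac13$, $\bP^*=(\frac34,\frac3{16},\frac3{16})$ and $\by=(0,1,0)$, so that $\mathbf q=(\frac12,\frac18,\frac18)$. The likelihood $te^{-s-2t}$ is maximized over $\cM_1$ at $\hat\bP(\by)=(\frac23,\frac16,\frac16)=\frac43\mathbf q$. Therefore
$$
    S(\by)=-\tfrac16+\tfrac1{24}-\tfrac1{168}=-\tfrac{11}{84}<0.
$$
Given $\bY=\by$, we have $E^*=e^{-1/8}(4/3)^{Z_1+Z_3}$. By \eqref{eq:joint}, $Z_1$ and $Z_3$ are then independent Bernoulli variables with means $\frac12$ and $\frac1{14}$. Hence
$$
    \mathbb E(E^*\mid\bY=\by)=e^{-1/8}\cdot\tfrac76\cdot\tfrac{43}{42}>\tfrac78\cdot\tfrac76>1.\qquad\square
$$

\section{Proof of Proposition \ref{prop:thin}}\label{supp:thin}
{\it Without B2, the null mean of $E$ can exceed one even if both models satisfy A1.}

\medskip\noindent
{\it Proof.} Let $\cM_1=\{(p,\dots,p):0\leq p\leq1\}$ be the ER model, which satisfies A1. Put $m=N-1$ and $\bQ(s,t)=(s/m,\dots,s/m,t)$. With $j$ ranging over integers, define
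$$
    \cM_0=\{\bQ(0,0)\}\cup\{\bQ(j,1):0\leq j\leq m\}\cup\{\bQ(j-\tfrac25,\tfrac25):1\leq j\leq m\}.
$$

We first check A1 for $\cM_0$. If $\bz$ has $k$ edges among the first $m$ pairs, then $\cL(\bQ(s,t)\mid\bz)$ is proportional to $s^kt^{z_N}e^{-s-t}$. When $z_N=1$ or $\bz=\mathbf 0$, the unique maximizer over all $s,t\geq0$ is $\bQ(k,z_N)$, which lies in $\cM_0$ and has the required sum.

Now let $z_N=0$ and $k\geq1$. We claim that the unique maximizer over $\cM_0$ is $\bQ(k-\frac25,\frac25)$, whose entries sum to $k$. It beats $\bQ(0,0)$ and every $\bQ(j,1)$, since Bernoulli's inequality gives
$$
    (k-\tfrac25)^ke^{-k}\geq\tfrac35k^ke^{-k}>k^ke^{-k-1}\geq j^ke^{-j-1}.
$$
The function $j\mapsto(j-\frac25)^ke^{-j}$ strictly increases up to $k+\frac25$ and strictly decreases afterwards, so it remains to show that $j=k$ beats $j=k+1$. This is equivalent to $(k-\frac25)(e^{1/k}-1)>1$, and indeed
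$$
    (k-\tfrac25)(e^{1/k}-1)>(k-\tfrac25)\left(\frac1k+\frac1{2k^2}+\frac1{6k^3}\right)
    =1+\frac1{10k}-\frac1{30k^2}-\frac1{15k^3}\geq1.
$$

Finally, take $\bP^*=\bQ(m-\frac25,\frac25)$ and $\gamma=2/m$, and let $n\to\infty$. Write $T=\sum_iY_i$. Since $N-T$ is nonnegative with mean $3$, we have $T/m\to1$ in probability. Also $\mathbb P(Z_N=1)\to0$, and the binomial variable $\sum_{i\leq m}Z_i$ converges in distribution to $\mathsf{Poisson}(2)$. On the event that $Z_N=0$ and $\sum_iZ_i=k\geq1$,
$$
    E=e^{k-2T/(m-2)}\left\{\frac{2Tm}{(m-2)N(k-\frac25)}\right\}^k.
$$
The right side tends in probability to $e^{k-2}\{2/(k-\frac25)\}^k$, and the probability of the event tends to $e^{-2}2^k/k!$. Keeping only $k=1,\dots,4$,
$$
    \liminf_{n\to\infty}\mathbb EE\geq e^{-4}\sum_{k=1}^4\frac1{k!}\left(\frac{4e}{k-\frac25}\right)^k>e^{-4}(18+23+12+3)>1.
$$
So $\mathbb EE>1$ for all sufficiently large $n$. $\square$

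\end{document}
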